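\documentclass[pre,aps,twocolumn,10pt]{revtex4}

\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\one}{{\mathbf 1}}

\begin{document}

\title{Fast and fair cooperation amongst competing agents in a minority game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a minority game with a large number $N=2M+1$ of agents, who cannot communicate, all use the same probabilistic strategy, and remember the past attendance and their own past choices. We show that in mean time $\cO(\log N)$ they can reach a cycle in which $M$ agents win every day, and each agent wins $M$ times in every $N$ days. The best earlier time was linear in $N$. A single cheater gains nothing, either in expected payoff on the next day or in the long-time average. A slower variant, with the same stability, keeps the mean number of winners within $\cO(1)$ of $M$ on every day after the first $\cO(\log\log N)$. If next-day stability is not required, the mean time to reach the cycle can be reduced to order $\log N\,\log\log\log N/\log\log N$. We prove that this order is optimal amongst all common strategies for which the arrival of the cycle can be recognized with certainty from the attendance record.
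\end{abstract}

\maketitle

\section{Introduction}
\label{sec1}

In the Minority Game (MG) of Challet and Zhang \cite{cz}, which grew out of Arthur's El Farol Bar problem \cite{arthur}, $N=2M+1$ agents choose between two restaurants day after day, and those in the less crowded one win. At most $M$ agents can win on a day. With random choices the number of winners falls short of $M$ by an amount of order $N^{1/2}$, and the adaptive agents of the standard MG improve only the coefficient. A review may be found in \cite{book}.

Probabilistic win-stay-lose-shift rules do much better \cite{reents}. Dhar, Sasidevan and Chakrabarti \cite{dsc} made the attendance public, and let the shift probability depend on it. Their strategy brings the mean shortfall down to $\cO(N^{\epsilon})$, for any $\epsilon>0$, in a time of order $\log\log N$. No agent can improve her payoff on the next day by cheating, except when the split is exactly $M:M+1$. From that state the system is reset by a rule that is not stable against cheaters. Without resetting, the same $M+1$ agents would lose for ever. The selfish rerouting policies of Even-Dar and Mansour \cite{em} also reach such a frozen state in time $\cO(\log\log N)$.

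Several remedies have been proposed. Biswas et al.\ \cite{biswas} keep the fluctuations small by having two special agents who always choose at random. Sasidevan and Dhar \cite{sd} replace the Nash condition by a different solution concept, the co-action equilibrium. The work closest to ours is that of Rajpal and Dhar \cite{rd}. They showed that agents with unrestricted memory can reach a cycle with no shortfall at all, in which each agent wins $M$ times in $N$ days. Their method gives distinct labels to $M+1$ agents, and takes about $M/\log 2$ days. They left open whether this is the best possible, and did not require stability on each day.

In this paper, we show that such a cycle can be reached in mean time $\cO(\log N)$, by a strategy that is stable against a single cheater on every day, with no exceptional state, and also in the long-time average. A variant has mean shortfall $\cO(1)$ on each day after the first $\cO(\log\log N)$, and eventually none. We then determine the least time in which the agents can reach the cycle and be certain, from the public record, that they have done so. Up to constant factors, it is
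\begin{equation}
L(N)=\frac{\log N\;\log\log\log N}{\log\log N}.
\end{equation}
The strategy attaining this is stable in the long-time average, but not on each day. As in \cite{rd}, our agents use more than the one day of memory that suffices for the strategy of \cite{dsc}.

The gain comes from the fact that a fair cycle needs only a few groups of suitable sizes, and no individual labels. Several of our tools are known. The shift probabilities are fixed by the indifference condition of \cite{dsc}. The corresponding one-day equilibria were classified, for strictly decreasing payoffs, by Kets and Voorneveld \cite{kv}. The use of punishments is standard in repeated games, and was studied for the MG with distinguishable players in \cite{rss}. The fastest strategy uses a variant of the ill-conditioned matrices of H{\aa}stad \cite{hastad} and of Alon and V\~u \cite{av}. The factor $\log\log\log N$ has the same origin, a repeated square root, as the $\log\log N$ lower bounds for interpolation search \cite{yao} and for a particular load balancing protocol \cite{beren}, though we do not use those results.

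The paper is arranged as follows. Section \ref{sec2} gives the rules of the game and the statements of the results. In section \ref{sec3}, we construct the cycle from a partition of the agents into groups. Section \ref{sec4} shows how to form the groups with no incentive to cheat. Section \ref{sec5} describes the faster strategy, section \ref{sec6} proves the lower bound, and section \ref{sec7} discusses some remaining questions. The matrices are constructed in the Appendix.

\section{Definition of the model}
\label{sec2}

There are $N=2M+1$ agents, and two restaurants A and B. We write $s_i(t)=-1$ if agent $i$ goes to A on day $t\ge1$, and $s_i(t)=+1$ if she goes to B. Agents in the minority get payoff $1$, and the others get $0$. At the end of the day the attendance, or equivalently the sum $a(t)=\sum_i s_i(t)$, is announced. We call $h_t=(a(1),\ldots,a(t))$ the {\it record}. The number of winners is $M-\Delta(t)$, where
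\begin{equation}
\Delta(t)=\frac{|a(t)|-1}{2}
\end{equation}
is the {\it shortfall}.

A {\it strategy} gives the probability with which an agent goes to A on day $t$, as a function of $N$, $h_{t-1}$ and her own earlier choices. All agents use the same strategy, and draw their random numbers independently. They have no labels, and no other means of communication.

We say that a strategy {\it settles at time $T$} if $T$ is a finite random time, the event $T\le t$ is determined by $h_t$, and with probability one
\begin{itemize}
\item[(i)] $\Delta(t)=0$ for all $t>T$, and
\item[(ii)] the long-time average payoff of every agent is $M/N$.
\end{itemize}
It {\it reaches a fair cycle at time $T$} if, in addition, every agent wins on exactly $M$ of any $N$ consecutive days after $T$. The strategy of \cite{rd} is of this kind.

We use two notions of stability. A strategy is {\it daily stable} if, on any day up to which everybody has followed it, no agent can raise her probability of winning that day by deviating alone. This is the criterion of \cite{dsc}. It is {\it long-run stable} if, whatever one agent does while the others follow it, the upper limit of her time-averaged payoff is at most $M/N$ with probability one.

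Throughout, $\langle~\rangle$ denotes expectation, logarithms are natural, and $N$ is sufficiently large. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\begin{theorem}
\label{th1}
There are two strategies, each of which is daily stable and long-run stable, reaches a fair cycle, and has total shortfall $\sum_{t\ge1}\langle\Delta(t)\rangle=\cO(N^{1/2})$.

(a) The first has $\langle T\rangle=\cO(\log N)$.

(b) The second has $\langle T\rangle=\cO(N^{1/2})$, and $\langle\Delta(t)\rangle\le C$ for every $t\ge C\log\log N$.
\end{theorem}

The order of the total shortfall cannot be improved. Under any strategy the attendance on the first day is binomial, so that already $\langle\Delta(1)\rangle\ge cN^{1/2}$.

\begin{theorem}
\label{th2}
There is a long-run stable strategy that reaches a fair cycle with $\langle T\rangle=\cO(L(N))$.
\end{theorem}

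\begin{theorem}
\label{th3}
If a strategy, stable or not, settles at time $T$, then $\Prob(T\le L(N)/60)$ tends to $0$ as $N\to\infty$, uniformly over all such strategies.
\end{theorem}

\section{The cyclic state}
\label{sec3}

Each of our strategies consists of a {\it set-up}, which ends on day $T$, followed by the cycle. During the set-up, the agents are partitioned into {\it groups}. The list of groups and their sizes can be read off from the record, and each agent knows her own group. Wherever a construction leaves a choice, the strategy fixes it by a common rule.

Groups can be merged at no cost. To split a group $G$, the agents hold a {\it trial}. Each member of $G$ goes to A with some probability $p$, and every other group goes to a prescribed restaurant. The attendance reveals the number $Y$ of members of $G$ who went to A. If $Y$ passes a prescribed test, the trial is accepted, and $G$ is split according to the choices made. Otherwise the day is ignored, and the trial is repeated. We call a run of trials up to acceptance a {\it step}. All our trials will be accepted with probability at least $c$, so a step takes $\cO(1)$ trials on average.

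For a function $f$ on the list of groups, let $[f]=\sum_G f(G)|G|$. We call $\beta$ a {\it block} if it takes values in $\{0,\pm1\}$, has $[\beta]=1$, and can be {\it balanced}. The last condition means that there is a function $\theta$ with $[\theta]=0$, which is $\pm1$ where $\beta$ vanishes and is $0$ elsewhere.

\begin{lemma}
\label{lem1}
Let $W$ be a union of groups with $|W|=M$. If its indicator function $\one_W$ is a sum of blocks, with repetitions allowed, then the agents can start a fair cycle.
\end{lemma}

\begin{proof}
Since $[\one_W]=M$, the sum has $M$ terms $\beta_1,\ldots,\beta_M$. Let $\theta_b$ balance $\beta_b$. In one period, the agents make the $N$ choices
\begin{equation}
1-2\cdot\one_W,\qquad \beta_b+\theta_b,\qquad \beta_b-\theta_b,
\end{equation}
where $b=1,\ldots,M$. Each is a function $s$ with values $\pm1$ and $[s]=1$, so exactly $M$ agents go to A, and win. On every group, the sum over the period is
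\begin{equation}
\sum_{\rm period}s=1-2\cdot\one_W+2\sum_b\beta_b=1.
\label{period}
\end{equation}
Hence each agent goes to A exactly $M$ times in a period.
\end{proof}

A {\it ladder} $P$ is a sequence of nonempty groups $P_1,P_2,\ldots$, called rungs, with
\begin{equation}
|P_j|\le 1+\sum_{i<j}|P_i|.
\end{equation}
We write $|P|$ for the total number of agents in it. By induction on the number of rungs, every integer from $0$ to $|P|$ is the size of a union of rungs. This is the usual criterion for a complete sequence \cite{brown}.

Ladders have two uses. First, let $U_j$ be a union of rungs preceding $P_j$, with $|U_j|=|P_j|-1$, and put
\begin{equation}
\pi_j=\one_{P_j}-\one_{U_j}.
\label{pi}
\end{equation}
Then $[\pi_j]=1$. By induction on $j$, each $\one_{P_j}$ is a sum of the functions $\pi_i$, with repetitions. Second, a ladder can complete a balancing.

\begin{lemma}
\label{lem2}
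Let $\beta$ take values in $\{0,\pm1\}$, have $[\beta]=1$, and vanish on a ladder $Q$. Suppose that the other groups on which $\beta$ vanishes can be given signs so that their signed total size $\omega$ satisfies $|\omega|\le|Q|$. Then $\beta$ is a block.
\end{lemma}

\begin{proof}
The number of agents with $\beta\ne0$ is odd, so the number with $\beta=0$ is even. Hence $|Q|-\omega$ is even. Give the sign $+1$ to a union of rungs of $Q$ of size $(|Q|-\omega)/2$, and $-1$ to the other rungs.
\end{proof}

In particular, suppose that a set $W$ of $M$ agents forms a ladder $P$, and its complement forms a ladder $Q$. Every $\pi_j$ is then a block, since $|\omega|\le M<|Q|$ for any choice of signs. By Lemma \ref{lem1}, {\it two ladders of sizes $M$ and $M+1$ suffice for a fair cycle}.

\section{Stability against individual cheaters}
\label{sec4}

We now prove Theorem \ref{th1}, by building the two ladders with trials in which nobody gains by cheating.

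Suppose that $M-d$ agents are told to go to A, and $M-d'$ to B, where $1\le d\le d'$. The remaining group $G$ has $g=d+d'+1$ members, each of whom goes to A with probability $p$. We call $d$ the {\it target} of the trial.

Let Bob be a member of $G$, and let $X$ be the number of other members of $G$ who go to A. Bob wins at A if $X<d$, and at B if $X>d$. As in \cite{dsc}, we make him indifferent, by choosing $p$ so that
\begin{equation}
\Prob(X<d)=\Prob(X>d).
\label{indiff}
\end{equation}
The difference of the two sides decreases continuously from $1$ to $-1$ as $p$ goes from $0$ to $1$, and is not positive at $p=1/2$. So there is a solution with $0<p\le1/2$.

Let Alice be one of the agents told to go to A. She wins by obeying if $Y\le d$, and by cheating if $Y\ge d+2$. Since $X\le Y\le X+1$,
\begin{align}
\Prob(Y\le d)&\ge\Prob(X<d)\nonumber\\
&=\Prob(X>d)\ge\Prob(Y\ge d+2).
\end{align}
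An agent told to go to B wins by obeying if $Y>d$, and by cheating if $Y<d$. Here $\Prob(Y>d)\ge\Prob(X>d)=\Prob(X<d)\ge\Prob(Y<d)$. Thus nobody gains by cheating in this trial.

We shall need three estimates:
\begin{align}
\langle(Y-d)^2\rangle&\le Cd,\label{e1}\\
\max_j\Prob(Y=j)&\le Cd^{-1/2},\label{e2}\\
\Prob(Y=j)&\ge e^{-7d}\quad (j=d-1,\,d).\label{e3}
\end{align}
To prove them, put $\lambda=\langle X\rangle=(g-1)p$. By Eq.~(\ref{indiff}), $d$ is a median of $X$. A median is within one standard deviation of the mean, so $|\lambda-d|\le\sqrt\lambda$, and hence $d/3\le\lambda\le3d$. This gives (\ref{e1}). The variance of $Y$ is at least $d/6$, and the standard bound on the largest binomial probability gives (\ref{e2}). Finally, $d/3\le gp\le4d$ and $1-p\ge4^{-p}$. So for $j\le d$ we have $\Prob(Y=j)\ge\binom gjp^j4^{-gp}\ge3^{-d}4^{-4d}$, which gives (\ref{e3}).

The shortfall on the day of the trial is at most $|Y-d|$. By (\ref{e1}), its mean is $\cO(\sqrt d)$.

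{\it First stage.} This is essentially the strategy of \cite{dsc}, stopped at shortfall $1$. We keep a set $F$ of $M-d$ agents, starting with $F$ empty and $d=M$. The members of $F$ go to A, and all the other agents form $G$, so that $d'=M$. While $d\ge2$, we accept the trial if the day's shortfall satisfies
\begin{equation}
1\le\Delta\le d^{2/3}.
\end{equation}
The minority of that day then becomes $F$, and $\Delta$ becomes $d$.

By (\ref{e1}) and (\ref{e2}), a trial is rejected with probability at most $Cd^{-1/3}$. The outcome $Y=d-1$ is always accepted, so (\ref{e3}) takes care of bounded $d$. The probability of acceptance is therefore at least $c$, and we reach $d=1$ in $\cO(\log\log N)$ steps.

We then repeat the trial with $d=1$ until $Y=1$. The agent so singled out, together with $F$, forms a set $W$ of $M$ agents. Let $W'$ be its complement.

{\it Second stage.} We grow a ladder $P$ inside $W$ and a ladder $Q$ inside $W'$. At first $P$ consists of the agent just singled out, and $Q$ is empty. Let
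\begin{equation}
D=\min(|P|,|Q|),\qquad d=\max(1,\lfloor D/2\rfloor).
\end{equation}
While $D<M/2$, we use the larger ladder to extend the smaller one.
\begin{itemize}
\item If $|Q|\le|P|$, take $G=W'\setminus Q$. Send to A all of $W$, except a union of rungs of $P$ of size $d$.
\item If $|Q|>|P|$, take $G=W\setminus P$. Send to A all of $W'$, except a union of rungs of $Q$ of size $d+1$.
\end{itemize}
All other agents outside $G$ go to B. The unions exist, since $d\le|P|$ in the first case, and $d+1\le D+1\le|Q|$ in the second. In both cases $M-d$ agents are sent to A. Also $g>M/2>D$, so that $g\ge2d+1$ and $d'\ge d$. We can therefore choose $p$ by Eq.~(\ref{indiff}).

We accept the trial if $d/2\le Y\le\max(1,D)$. The $Y$ agents then form a new rung of the ladder being extended. The probability of acceptance is at least $c$, by (\ref{e1}) for large $d$ and by (\ref{e3}) for bounded $d$. Since $d/2\ge(D+1)/8$, each step multiplies $|P|+1$ or $|Q|+1$ by at least $9/8$. So $D\ge M/2$ after $\cO(\log N)$ steps.

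The remainders $W\setminus P$ and $W'\setminus Q$ are nonempty, since every accepted $Y$ is less than $g$. Each now has at most $M/2+1\le D+1$ members, and we add them as the last rungs. The two ladders are complete, and the cycle begins.

This gives $\langle T\rangle=\cO(\log N)$. A step with target $d$ contributes $\cO(\sqrt d)$ to the mean total shortfall. The targets decrease at least geometrically in the first stage. In the second stage $d\le D+1$, and $D+1$ increases geometrically along each ladder. The sum of $\sqrt d$ over all steps is thus $\cO(N^{1/2})$, and so is the mean total shortfall.

In the cycle, a winner cannot do better, and a loser who moves makes her new restaurant the crowded one. The strategy is therefore daily stable.

{\it The second strategy.} The first step of the second stage has $d=1$, and produces a rung of $Q$ with one agent, Carol. For part (b), we put a waiting period before every later trial. During it, $W$ goes to A, and the $M$ members of $W'$ other than Carol go to B. Carol goes to A with probability $d^{-1/2}$, where $d$ is the target of the coming trial. The trial is held on the day after she does so.

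A waiting day has $\Delta=0$. Carol loses whatever she does, and anybody else who moves is sure to lose, so daily stability is preserved. The total shortfall is unchanged. A step now lasts $\cO(\sqrt d)$ days on average, and so $\langle T\rangle=\cO(N^{1/2})$.

Fix a day $t$. If day $t-1$ is a waiting day, a trial is held on day $t$ with probability $d^{-1/2}$, and then has mean shortfall $\cO(\sqrt d)$. Such trials contribute $\cO(1)$ to $\langle\Delta(t)\rangle$, and so do the trials with $d=1$. For the remaining trials, let $d_t$ be the target of the first stage after $t$ days, with $d_t=1$ once it has reached $1$. The bound on the rejection probability gives
\begin{equation}
\langle d_{t+1}^{1/2}\,|\,d_t\rangle\le d_t^{1/3}+Cd_t^{-1/3}d_t^{1/2}\le C'd_t^{1/3}.
\end{equation}
By Jensen's inequality, $\langle d_{t+1}^{1/2}\rangle\le C'\langle d_t^{1/2}\rangle^{2/3}$. Hence $\langle d_t^{1/2}\rangle\le C'^3N^{(2/3)^t}$, which is bounded for $t\ge C\log\log N$. This proves the bound on $\langle\Delta(t)\rangle$.

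{\it Long-run stability.} A patient cheater could try to prolong the set-up, or to falsify the sizes of the groups. To prevent this, we add three rules.
\begin{enumerate}
\item A day of the set-up whose attendance is impossible under honest play is ignored, and repeated.
\item For $j>N^2$, the $j$-th day of the set-up is preceded by $j$ extra days, on which all agents toss fair coins.
\item If $a(t)\ne1$ on some day of the cycle, all agents toss fair coins for ever after.
\end{enumerate}

Under honest play only the second rule can come into force. Coin tossing is daily stable. Let $T_0$ be the length of the set-up without the extra days. There are $\cO(\log N)$ steps, and at any time the current step ends within two days with probability at least $cN^{-1/2}$. Hence $\langle T_0^4\rangle=\cO(N^2\log^4N)=\cO(N^3)$. There are no extra days unless $T_0>N^2$, and then at most $T_0^2$. Their mean number is at most $\langle T_0^4\rangle/N^4=\cO(1/N)$, which also bounds the probability that there are any. As $\Delta\le N$, all the bounds above remain valid.

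Now let Bob behave arbitrarily. On a day when the others toss coins, he wins with probability
\begin{equation}
\frac12\left[1-\binom{2M}{M}4^{-M}\right]\le\frac12\left[1-\frac1N\right]=\frac MN,
\end{equation}
whatever he does. If the set-up never ends, or if the third rule is triggered, such days have density one. By the law of large numbers, his average payoff is then almost surely at most $M/N$.

In the remaining case, the cycle starts, and $a(t)=1$ on all its days. The recorded sizes of the groups may be wrong. However, each honest agent follows the schedule of some group, so by Eq.~(\ref{period}) her choices add up to $1$ over a period. The choices of all $N$ agents add up to $N$. So Bob's choices also add up to $1$, and he wins exactly $M$ times in each period. This completes the proof of Theorem \ref{th1}.

\section{A faster strategy}
\label{sec5}

A ladder of size $M$ has at least $\log_2M$ rungs. To prove Theorem \ref{th2}, we put most of the agents into a smaller number of groups, whose sizes satisfy a suitable system of linear relations. The following lemma is proved in the Appendix.

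\begin{lemma}
\label{lem3}
For each $m\ge2$, there is a $2m\times2m$ matrix $\Gamma$ with entries in $\{0,\pm1\}$, whose inverse has integer entries, nonnegative row sums and nonnegative column sums. The sum $H_m$ of all the entries of $\Gamma^{-1}$ satisfies $H_{m+1}\le C^mH_m$, and $H_m\ge m^{cm}$ for large $m$.
\end{lemma}

Put $\ell=\log\log N$ and $R=N^{1/\ell}$. Let $m\ge2$ be the least index with $H_{m+1}>M/(2R^2)$, and put
\begin{equation}
\kappa=2m,\qquad S=\frac{M}{H_m+4}.
\end{equation}
Since $H_m\le M/(2R^2)$, we have $\kappa=\cO(\log N/\ell)$ and $S\ge R^2$. Since $H_m\ge C^{-m}M/(2R^2)$, we have $\log S=\cO(\log N/\ell)$. For large $N$, also $\kappa R\le S/10$.

Let $u_j$ be the row sums and $v_i$ the column sums of $\Gamma^{-1}$. They are nonnegative integers, and
\begin{equation}
\sum_j\Gamma_{ij}u_j=1,\qquad \sum_iv_i\Gamma_{ij}=1.
\label{uv}
\end{equation}
We also have $\sum_jSu_j=M-4S$.

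The set-up begins with the first stage of section \ref{sec4}, which gives $W$ and $W'$ in $\cO(\ell)$ steps. Each is merged into a single group. In all later trials, the agents who are not randomizing go to B.

Next we cut out, one after another, disjoint groups $X_1,\ldots,X_\kappa$ from $W$ and $X'_1,\ldots,X'_\kappa$ from $W'$, such that $|X_j|$ and $|X'_j|$ are both within $R$ of $Su_j$. Some of them may be empty. Since $\kappa R<4S$, at least $Su_j$ agents are still available when we come to $X_j$ or $X'_j$.

To form $X_j$, start with the empty set, and let $e=Su_j-|X_j|$ be the current error. If $e>R$, the available agents outside $X_j$ join it independently. If $e<-R$, the members of $X_j$ leave it independently. In either case, the probability is chosen so that on average $|e|$ agents move, and those who move signal this by going to A. We accept the trial if the new error is at most $|e|^{2/3}$ in magnitude. By Chebyshev's inequality, this has probability at least $1-|e|^{-1/3}\ge1/2$. The error falls from at most $N$ to at most $N^{1/\ell}$ in $\cO(\log\ell)$ steps. The group $X'_j$ is formed in the same way.

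Let $P$ and $Q$ be what is left of $W$ and $W'$. Both have between $3S$ and $5S$ members. We turn each into a ladder by repeated halving. The members of the current remainder toss fair coins. The trial is accepted if the smaller part has at least a quarter of them, which happens with probability at least $c$. That part (either one, in case of a tie) is set aside, and we continue until one agent remains. In reverse order, the parts form a ladder, no rung of which has more than half of the total. This takes $\cO(\log S)$ steps.

The total number of steps is
\begin{equation}
\cO(\ell+\kappa\log\ell+\log S)=\cO(L(N)).
\end{equation}

It remains to write $\one_W$ as a sum of blocks. By Eq.~(\ref{uv}), the integer $b_i=\sum_j\Gamma_{ij}|X_j|$ is within $\kappa R$ of $S$. So $1\le b_i\le|P|$. Let $\gamma_i$ be equal to $\Gamma_{ij}$ on $X_j$, to $-1$ on a union of rungs of $P$ of size $b_i-1$, and to $0$ elsewhere. Then $[\gamma_i]=1$. By Eq.~(\ref{uv}) again, the function
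\begin{equation}
\one_W-\sum_iv_i\gamma_i
\end{equation}
vanishes outside $P$, and is a positive integer on each rung of $P$. It is therefore a sum of the functions $\pi_j$ of Eq.~(\ref{pi}). So $\one_W$ is a sum of $\gamma$'s and $\pi$'s.

Let $\beta$ be any one of these functions. We check that it can be balanced. If $\beta(X_j)=0$, give opposite signs to $X_j$ and $X'_j$. Otherwise, give $X'_j$ the sign $\beta(X_j)$. By Eq.~(\ref{uv}), the signed total so far is at most $S+2\kappa R$ in magnitude. Now take the rungs of $P$ on which $\beta$ vanishes, one at a time, and give each the sign opposite to that of the running total. At the end,
\begin{equation}
|\omega|\le\max(S+2\kappa R,\,|P|/2)\le3S\le|Q|.
\end{equation}
By Lemma \ref{lem2}, $\beta$ is a block, and Lemma \ref{lem1} gives a fair cycle.

Finally, we add the three rules of section \ref{sec4}. The argument given there applies unchanged. They make the strategy long-run stable, and add $\cO(1/N)$ to $\langle T\rangle$. This proves Theorem \ref{th2}.

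\section{Lower bound on the time}
\label{sec6}

We now prove Theorem \ref{th3}. The idea is that fairness forces about $\log N/\log\log N$ independent linear relations between the sizes of large sets of agents. There are of order $\log\log\log N$ widely separated scales at which these relations have to be adjusted. If $T$ is too small, then at one of the scales most of them must hold by coincidence.

With $\ell=\log\log N$ as before, put
\begin{equation}
k=\left\lfloor\frac{\log N}{\ell}\right\rfloor,\quad
J=\left\lfloor\frac{\log\ell}{10}\right\rfloor,\quad
\tau=\left\lfloor\frac{kJ}{5}\right\rfloor,
\end{equation}
and $n=\tau+k+1$. As $\tau/L(N)\to1/50$, it is enough to show that $\Prob(T\le\tau)\to0$. All estimates below are uniform in the strategy.

The scales are $x_j=N^{1/40^j}$, for $1\le j\le J+1$. Since $40^{J+1}\le\sqrt\ell$ for large $N$, each scale $x$ has $\log x\ge k\sqrt\ell$. Since $n=\cO(k\log\ell)$, we get
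\begin{equation}
n^2=o(k\log x).
\label{small}
\end{equation}
In particular $2^n\le x$. Also, $x$ exceeds any fixed power of $\log N$.

{\it Classes.} For a word $w\in\{\pm1\}^t$, the {\it class} $w$ at time $t$ consists of the agents whose first $t$ choices are $w(1),\ldots,w(t)$. Let $N_w$ be its size, and set $w(0)=1$.

Fix a record $h_{t-1}$. Let $\mu_w$ be $N$ times the product of the probabilities that the strategy assigns, along this record, to the successive choices in $w$. Then $\sum_w\mu_w=N$. Let $\nu=(\nu_w)$ be nonnegative integers with sum $N$ that reproduce the record, in the sense that $\sum_w\nu_ww(s)=a(s)$ for $1\le s<t$. By independence,
\begin{equation}
\Prob(N_w=\nu_w\hbox{ for all }w)=\frac{N!}{N^N}\prod_w\frac{\mu_w^{\nu_w}}{\nu_w!}.
\label{multi}
\end{equation}

Put $\Lambda=\log^2N$, and let $E_t$ be the event that
\begin{equation}
|N_w-\mu_w|\le\Lambda\sqrt{\mu_w}+\Lambda^2
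\label{regular}
\end{equation}
for all $w\in\{\pm1\}^t$. The right side of Eq.~(\ref{multi}) is a multinomial distribution. By Bernstein's inequality, the probability that a given record $h_{t-1}$ occurs and (\ref{regular}) fails for a given $w$ is at most $2e^{-3\Lambda^2/8}$. For $t\le\tau$ there are at most $(2N+2)^\tau$ such pairs, and $\tau\le\log N$. Hence $\sum_{t\le\tau}\Prob(\hbox{not }E_t)\to0$.

Let $E$ be the event that, for every $t\le\tau$, the event $E_t$ holds and $\Prob(E_t|h_t)\ge1/2$. By Markov's inequality, $\Prob(E)\to1$.

{\it Surprising days.} We call day $t$ {\it $x$-surprising} if the observed record satisfies
\begin{equation}
\Prob(h_t)\le x^{-16}\,\Prob(h_{t-1}).
\end{equation}

\begin{lemma}
\label{lem4}
Fix a set $I$ of days in $\{1,\ldots,\tau\}$, and an affine subspace of ${\mathbb R}^I$ of codimension $q$. The probability that all days in $I$ are $x$-surprising, and that $(a(t))_{t\in I}$ lies in this subspace, is at most $x^{-16q}$.
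\end{lemma}

\begin{proof}
By Gaussian elimination, there are $q$ days in $I$ on each of which the subspace prescribes $a(t)$ as a function of earlier values. Given $h_{t-1}$, the probability that $a(t)$ takes the prescribed value and that the day is $x$-surprising is at most $x^{-16}$. Multiplying these bounds gives the result.
\end{proof}

\begin{lemma}
\label{lem5}
Let $x$ be one of the scales, let $1\le t\le\tau$, and suppose that $E$ holds. Suppose there are integers $z_w$, supported on classes at time $t$ with $N_w\ge x^{40}$, such that $\sum|z_w|\le x^2$ and $\sum_wz_ww(s)$ vanishes for $0\le s<t$, but not for $s=t$. Then day $t$ is $x$-surprising.
\end{lemma}

\begin{proof}
By (\ref{regular}), $\mu_w\ge x^{40}/2$ wherever $z_w\ne0$. Let $\nu$ be any vector of class sizes that gives the observed record $h_t$ and satisfies (\ref{regular}). Consider $\nu+iz$, for integers $0\le i\le4x^{16}$. These vectors are nonnegative, have sum $N$, and give the record $h_{t-1}$. Different pairs $(\nu,i)$ give different vectors, since the resulting value of $a(t)$ determines $i$.

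We can go from $\nu$ to $\nu+iz$ by at most $4x^{18}$ unit changes of coordinates. Throughout, a coordinate being changed equals $\mu_w(1+\cO(\Lambda x^{-20}))$. So each change multiplies the product in Eq.~(\ref{multi}) by $1+\cO(\Lambda x^{-20})$. The total factor is $1+\cO(\Lambda x^{-2})\ge1/2$. Summing over $\nu$ and $i$,
\begin{equation}
\Prob(h_{t-1})\ge2x^{16}\,\Prob(h_t,E_t)\ge x^{16}\,\Prob(h_t),
\end{equation}
as required.
\end{proof}

We now fix a realization in which $E$ holds and $T\le\tau$. Discarding a set of probability zero, we may assume that it satisfies conditions (i) and (ii) of section \ref{sec2}, and that each of its finite initial parts has positive probability.

{\it Consequences of efficiency.} After day $\tau$, no class ever splits. Indeed, two members of a class use the same probability on the next day. If this were strictly between $0$ and $1$, the next value of $a(t)$ could be any of at least three numbers, contrary to (i). So each nonempty class $w$ at time $\tau$ has a well-defined choice $w(t)$ on every later day.

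Let ${\cal C}(x)$ be the set of classes at time $\tau$ with at least $x$ members. At any of our scales, at most $2^\tau x\le x^2$ agents lie outside these classes.

Let $z$ be an integer vector supported on ${\cal C}(x^{40})$, with $\sum|z_w|\le x^2$. We claim that
\begin{equation}
\begin{split}
&\textstyle\sum_wz_ww(t)=0\ \hbox{ for }0\le t\le\tau\\
&\qquad\Longrightarrow\ \textstyle\sum_wz_ww(t)=0\ \hbox{ for all }t.
\end{split}
\label{rigid}
\end{equation}
Otherwise, let $t>\tau$ be the first day on which the sum is nonzero. The class sizes $N_w+iz_w$ at time $t$, for $i=0,1,2$, all give the same record $h_{t-1}$, and hence $T\le\tau$. By Eq.~(\ref{multi}), all have positive probability. They give three different values of $a(t)$, contrary to (i).

{\it Consequences of fairness.} For $t>\tau$, let $\rho_t$ be the vector with entries $a(t)w(t)$, indexed by $w\in{\cal C}(x_1)$. The entry is $+1$ for a losing class and $-1$ for a winning class. By (ii), the time average of $\rho_t$ has all entries $1/N$. Hence the all-ones vector lies in the span of the $\rho_t$.

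This span has dimension greater than $k$. For suppose that it has dimension $r\le k$, and expand the all-ones vector in a basis chosen from the $\rho_t$. By Cramer's rule and Hadamard's inequality, each coefficient is at most $r^{r/2}\le N^{1/2}$ in magnitude. The scalar product of any $\rho_t$ with the vector of class sizes is at most $1+x_1^2$ in magnitude. Hence
\begin{equation}
N-x_1^2\le kN^{1/2}(1+x_1^2),
\end{equation}
which is false, as $x_1=N^{1/40}$. So we can choose a set $I'$ of $k$ days after $\tau$ on which the $\rho_t$ are linearly independent.

{\it Choice of a scale.} For a nonempty class $w$, let $\hat w\in\{\pm1\}^n$ list the values $w(t)$ for $t\in\{0,\ldots,\tau\}\cup I'$, in order of time. Let $V_j$ be the span of the $\hat w$ with $w\in{\cal C}(x_j)$. These spaces increase with $j$. By the choice of $I'$, each projects onto ${\mathbb R}^{I'}$, so their dimensions lie between $k$ and $n$. Hence for some $j\le J$,
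\begin{equation}
\dim V_{j+1}-\dim V_j\le\frac{\tau+1}{J}\le\frac k4.
\label{gap}
\end{equation}
Put $x=x_{j+1}$, so that $x_j=x^{40}$.

Let $\hat w_1,\ldots,\hat w_r$ be a basis of $V_j$, with $w_i\in{\cal C}(x^{40})$. Consider the nonzero vectors $\sum_iz_i\hat w_i$ with integer coefficients $|z_i|\le x$. Here $\sum|z_i|\le nx\le x^2$. By (\ref{rigid}), the first nonzero coordinate of such a vector is at one of the positions $0,\ldots,\tau$. Let $I$ be the set of positions other than $0$ that occur in this way. It has three properties.

First, every day $t\in I$ is $x$-surprising. To see this, add up the $z_i$ over classes with the same first $t$ choices, and apply Lemma \ref{lem5}.

Second, $V_j$ projects onto ${\mathbb R}^I$, because vectors with different first nonzero positions form a triangular system.

Third, $I$ is large. The restriction of $\sum_iz_i\hat w_i$ to the positions $\{0\}\cup I$ is one-to-one on the integer vectors with $0\le z_i\le x$. Its entries are integers of magnitude at most $nx$. So $x^r\le(3nx)^{|I|+1}\le(3n)^nx^{|I|+1}$, and Eq.~(\ref{small}) gives
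\begin{equation}
\dim V_j=r\le|I|+k/4.
\label{Ilarge}
\end{equation}

{\it Counting the coincidences.} Let $U\subset{\mathbb R}^I\times{\mathbb R}^k$ be the projection of $V_{j+1}$ on the positions $I\cup I'$. It projects onto each of the two factors. With Eqs.~(\ref{gap}) and (\ref{Ilarge}), this gives
\begin{equation}
|I|\le\dim U\le|I|+k/2.
\label{dimU}
\end{equation}
The vector $(a(t))_{t\in I\cup I'}$ is the sum of the choices of all the agents on these days. The classes in ${\cal C}(x)$ contribute an element of $U$. So this vector lies in a coset $e+U$, where $e$ has integer entries of magnitude at most $x^2$. By (i), its last $k$ entries form a vector $\alpha\in\{\pm1\}^k$.

The data $(I,U,e+U,\alpha)$ thus confine $(a(t))_{t\in I}$ to an affine subspace of ${\mathbb R}^I$ of dimension $\dim U-k$. By (\ref{dimU}), its codimension is at least $k/2$. Note that the actual days in $I'$ are not part of the data.

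We now count the possible data, for fixed $x$. There are at most $2^n$ choices for each of $I$ and $\alpha$. There are at most $2^{n^2}$ choices for $U$, as it is spanned by at most $n$ vectors with entries $\pm1$.

To count the cosets, take a basis of $U$ consisting of such vectors. Add to $e$ all combinations of them with integer coefficients between $0$ and $x^2$. This gives at least $x^{2\dim U}$ integer points of $e+U$, with entries of magnitude at most $(n+1)x^2$. The whole space ${\mathbb R}^I\times{\mathbb R}^k$ has at most $(3nx^2)^{|I|+k}$ such points. Different cosets are disjoint, and $\dim U\ge|I|$, so there are at most $(3n)^nx^{2k}$ cosets.

By Eq.~(\ref{small}), the number of possible data is at most $x^{3k}$. For each, the event that all days in $I$ are $x$-surprising and the attendances lie in the corresponding subspace has probability at most $x^{-8k}$, by Lemma \ref{lem4}. We have shown that almost every realization in $E$ with $T\le\tau$ belongs to one of these events. Therefore
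\begin{equation}
\Prob(T\le\tau)\le\Prob(\hbox{not }E)+\sum_{j=1}^Jx_{j+1}^{-5k}\longrightarrow0.
\end{equation}
This proves Theorem \ref{th3}.

\section{Discussion}
\label{sec7}

With enough memory, the agents need not choose between efficiency, fairness and stability. The frozen state can be avoided with no resetting, no special agents, and no change in the Nash condition for the next day's payoff. Exact fairness does cost time. An exact split $M:M+1$ is reached in $\cO(\log\log N)$ days, but by Theorems \ref{th2} and \ref{th3}, settling into a state that is also fair takes a time of order $L(N)$.

The lower bound uses the requirement that, from day $T$ on, the record guarantees zero shortfall. It says nothing about strategies that continue to run a small risk of a wasteful day. It is also an asymptotic statement, and we have not tried to optimize the constants. The factor $\log\log N/\log\log\log N$ by which Theorem \ref{th2} improves on Theorem \ref{th1}(a) grows very slowly, and the faster strategy makes no attempt to limit the shortfall during its set-up.

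Two questions remain open. For daily stable strategies, we have shown only that the least mean time lies between the orders $L(N)$ and $\log N$. Also, our two notions of stability describe agents who look one day ahead and agents who care only about the long-time average. It would be interesting to know whether a fair cycle can be reached as quickly, in exact equilibrium, by agents who discount the future at a fixed intermediate rate.

\appendix*
\section{}

Here we prove Lemma \ref{lem3}. The use of parity functions of subsets to produce a rapidly growing recursion is taken from \cite{hastad,av}.

Identify each integer $i\in\{0,\ldots,m-1\}$ with the set of positions of the ones in its binary expansion, and let $|i|$ be the size of this set. Then $l\subseteq i$ implies $l\le i$. Consider the following $2m$ equations for the unknowns $\xi_0,\ldots,\xi_{m-1}$ and $\eta_0,\ldots,\eta_{m-1}$:
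\begin{align}
\eta_i-\sum_{j\supseteq i}\xi_j&=f_i,\label{a1}\\
\eta_0&=g_0,\label{a2}\\
\eta_{i+1}-\eta_i-\sum_j(-1)^{|i\setminus j|}\xi_j&=g_{i+1}.\label{a3}
\end{align}
Here $0\le i\le m-1$ in (\ref{a1}), and $0\le i\le m-2$ in (\ref{a3}). The matrix $\Gamma_0$ of this system has entries in $\{0,\pm1\}$.

The binomial theorem gives
\begin{equation}
(-1)^{|i\setminus j|}=\sum_{l\subseteq i\cap j}(-1)^{|i|-|l|}\,2^{|l|}.
\end{equation}
So, given (\ref{a1}), Eq.~(\ref{a3}) is equivalent to
\begin{equation}
\eta_{i+1}=\eta_i+g_{i+1}+\sum_{l\subseteq i}(-1)^{|i|-|l|}\,2^{|l|}(\eta_l-f_l).
\label{rec}
\end{equation}
This determines the $\eta_i$ one after another. Inclusion and exclusion in (\ref{a1}) then gives
\begin{equation}
\xi_j=\sum_{i\supseteq j}(-1)^{|i|-|j|}(\eta_i-f_i).
\label{xi}
\end{equation}
The solution is unique, and is integral if $f$ and $g$ are. Hence $\Gamma_0^{-1}$ exists and has integer entries.

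Put $\sigma_m=\sum_{i=0}^{m-2}|i|$. Suppose that all $|f_i|$ and $|g_i|$ are at most $1$, and let $\Phi_i=\sum_{l\le i}(|\eta_l|+1)$. Then $\Phi_0\le2$, and Eq.~(\ref{rec}) gives
\begin{equation}
\Phi_{i+1}\le(2^{|i|}+3)\Phi_i\le2^{|i|+2}\Phi_i.
\end{equation}
By Eq.~(\ref{xi}), $|\xi_j|\le\Phi_{m-1}$. So every entry of $\Gamma_0^{-1}$ is at most $2^{\sigma_m+2m}$ in magnitude.

Next take $g_0=1$, and all the other right sides zero. Then $\eta_0=1$ and $\eta_1=2$. Let $i\ge1$, and suppose that $\eta_{l+1}\ge2\eta_l$ for all $l<i$. Then $\sum_{l<i}\eta_l\le\eta_i$, so the terms with $l\ne i$ in the sum in Eq.~(\ref{rec}) add up to at most $2^{|i|-1}\eta_i$ in magnitude. Hence
\begin{equation}
\eta_{i+1}\ge(1+2^{|i|-1})\eta_i\ge2\eta_i.
\end{equation}
By induction, $\eta_{m-1}\ge2^{\sigma_m-m}$, and this number is an entry of $\Gamma_0^{-1}$.

Changing the sign of a row of $\Gamma_0$ changes the sign of a column of its inverse, and vice versa. Let $\Gamma$ be obtained by the sign changes that maximize the sum $H_m$ of the entries of the inverse. No row or column of $\Gamma^{-1}$ has a negative sum, since reversing it would increase $H_m$.

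We have $H_m=\max\,\varepsilon^{T}\Gamma_0^{-1}\varepsilon'$, over vectors $\varepsilon,\varepsilon'$ with entries $\pm1$. The $(i,j)$ entry of $\Gamma_0^{-1}$ is the average of $\varepsilon_i\varepsilon'_j\,\varepsilon^{T}\Gamma_0^{-1}\varepsilon'$ over all such vectors, and so is at most $H_m$ in magnitude. Therefore
\begin{equation}
2^{\sigma_m-m}\le H_m\le4m^2\,2^{\sigma_m+2m}.
\end{equation}
Finally, $\sigma_{m+1}-\sigma_m\le m$, and $\sigma_m\ge q2^{q-1}$ for any integer $q\ge0$ with $2^q\le m-1$. These give $H_{m+1}\le C^mH_m$, and $H_m\ge m^{cm}$ for large $m$.

\end{document}
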